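# Halving Lines and the Limits of Task-Specific Top-$K$ Recovery under Sparse Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Bradley–Terry models allow a platform to rank $N$ language models on $T$ tasks from $n$ pairwise comparisons. Existing top-$K$ guarantees are informative only when few models lie near the cutoff. We determine what is achievable without such a margin when tasks are numerous and diverse. We assume fixed rank $r\ge2$, a known near-uniform design, $K\le N/2$ and $8r\le N\le T\le n\le e^{\sqrt T}$. Task vectors are drawn from a bounded density on a cube. Model vectors are bounded, well conditioned and at least $\sqrt{N\log N/T}$ apart.

We construct an estimator whose Hamming risk, for every such pool of models and uniformly distributed tasks, is within a constant factor of that of an oracle who knows the pool. We then identify the worst pool. Let $h(K)$ be the largest number of halving lines of $2K$ points in the plane. When $T$ and $n/T$ are large in terms of $N$, the minimax Hamming risk has exact order $N\,h(K)K^{-2}\sqrt{T/n}$. When $T$ is large in terms of $N$, recovering all $T$ top-$K$ sets has sample complexity of exact order $T^3N^2h(K)^2/K^2$. For $K=N/2$ and $k=n/T$, the risk is $O(k^{-3/8})$ uniformly in $N$. Explicit pools, with $N$ and $T$ polynomial in $k$, force a risk of at least $k^{-1/2}e^{\Omega(\sqrt{\log k})}$.

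*Keywords:* Large language model evaluation; pairwise comparisons; low-rank models; minimax lower bounds; halving lines.

## 1 Introduction

Preference leaderboards are becoming more fine-grained, in some cases down to a single prompt (Frick et al., 2025). There are then far more tasks than models, and each task receives few comparisons. Li, Simchi-Levi and Sun (2026a), henceforth LSS, share information across tasks through a low-rank score matrix. For $T\ge N$ they estimate every score to within $\sqrt{T/n}$, up to logarithms. They bound the top-$K$ Hamming error of a task by its *boundary profile*, which counts the models within this resolution of the cutoff. For optimality they refer to single-task results (their Proposition 3.2 and Appendix S.3.4).

This leaves the limits of the many-task problem undetermined. A crowded cutoff makes the profile large, but it need not make recovery hard. An error in a task vector moves the scores of similar models together, and the difference between two similar models can be learned from all tasks at once. The relevant question is how often the top-$K$ set changes when the task vector moves.

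We show that this question determines the optimal risk, and that its worst-case answer is a classical function of discrete geometry. Our results use the assumptions of Section 2. Compared with the recovery theory of LSS, these add random task vectors with a bounded density, a known design, and a separation between model vectors that vanishes as $T$ grows. Our contributions are the following.

- **Optimal recovery for every pool.** We give an estimator whose error on a score gap is proportional to the distance between the two models. For uniformly distributed tasks, its risk matches a lower bound that holds pool by pool, even when the pool is known. No logarithm is lost (Theorem 3.1).

- **The exact worst-case order.** When tasks and comparisons per task are numerous enough in terms of $N$, we find the minimax Hamming risk and the sample complexity of exact recovery up to constants free of $N$ and $K$. In every fixed rank $r\ge2$, both are given by the *planar* halving-line function (Theorem 4.1 and Corollary 4.2).

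- **Rates free of the pool size.** For $K=N/2$ the risk is $O((T/n)^{3/8})$, including on pools whose boundary profile is at least $1/2$ on every task. A construction of polynomial size shows that this cannot be improved to the parametric rate $\sqrt{T/n}$, even with a polylogarithmic factor (Theorem 5.1).

### 1.1 Related work and positioning

**Pairwise ranking and low-rank estimation.** Single-task top-$K$ recovery is well understood in terms of a score gap (Chen and Suh, 2015; Shah and Wainwright, 2018; Chen, Gao and Zhang, 2022). For low-rank comparison models, Negahban et al. (2018) give minimax Frobenius rates, and Li, Simchi-Levi and Sun (2026b) give efficiency bounds for smooth functionals. LSS is the closest work, and we keep its plan of a global pilot followed by model and task refinements. We know of no earlier margin-free minimax rate for task-specific top-$K$ sets.

**Halving lines and $k$-sets.** Top-$K$ sets of linear scores are the $k$-sets of discrete geometry, a connection used in database research (Asudeh et al., 2019). Their stability under changes of weights was studied algorithmically by Asudeh et al. (2018). The study of $h$ goes back to Lovász (1971) and Erdős et al. (1973). Tóth (2001) proved $h(K)\ge Ke^{\Omega(\sqrt{\log K})}$ and Dey (1998) proved $h(K)=O(K^{4/3})$. A recent preprint gives a power saving over Dey's bound (OpenAI, 2026).

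We do not improve these bounds, and our geometric arguments adapt known ones. Convex chains and the reduction from general levels to halving lines come from Agarwal et al. (1998). Counting crossings between chains is Dey's idea. Our explicit pool uses a variant of the recursion of Tóth and Nivasch (2008), which Kovács and Tóth (2020) showed can be made polynomially robust.

## 2 Problem Setup

Fix $r\ge2$ and $B\ge9\sqrt r$. Constants $c,C>0$ depend only on $r$ and $B$ and may change between occurrences. There are $T$ tasks and $N$ models, written $d_{\rm t}$ and $d_{\rm m}$ in LSS. The score matrix is
$$\Theta=AL^\top,\qquad \Theta_{t,m}=\langle a_t,\ell_m\rangle,\qquad a_t,\ell_m\in\mathbb R^r .$$
We assume $1\le K\le N/2$ and $8r\le N\le T\le n\le e^{\sqrt T}$, and we put
$$\varepsilon=\sqrt{T/n},\qquad x=N\varepsilon/K,\qquad \rho=\sqrt{N\log N/T}.$$

**Tasks and pools.** The vectors $a_t$ are i.i.d. from an unknown density $g\le B$ supported on $Q=[-1,1]^r$. The pool $L$ is deterministic and unknown. It is *admissible* if
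$$\sum_m\ell_m=0,\qquad \max_m\|\ell_m\|_2\le B,\qquad L^\top L\succeq B^{-2}NI_r, \tag{1}$$
and $\|\ell_m-\ell_{m'}\|_\infty\ge\rho$ for all $m\neq m'$. With probability at least $1-Ce^{-cT}$, the matrix $A$ is also well conditioned (Appendix S.1). Then $\Theta$ meets the rank, incoherence, signal and boundedness conditions in Section 2 of LSS. Scores within a task may be arbitrarily close.

**Observation model and sampling design.** Each of $n$ independent rounds draws a task $t_i$ and a pair $\{m_i,m_i'\}$, independently of $A$. The design is known, and each of its probabilities is within a factor $B$ of $1/(T\binom N2)$. Let $p_i$ be the probability of the cell drawn in round $i$. We observe
$$Y_i\sim\mathrm{Bernoulli}\big(\sigma(\Theta_{t_i,m_i}-\Theta_{t_i,m_i'})\big),\qquad \sigma(s)=(1+e^{-s})^{-1}.$$

**Ranking targets.** Let $S(a)$ contain the $K$ models with the largest $\langle a,\ell_m\rangle$, with ties broken by label. A procedure returns $K$-sets $\widehat S_1,\dots,\widehat S_T$. Its risk is the Hamming error of LSS averaged over tasks:
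$$\mathrm{Risk}(\widehat S;L,g)=\mathbb E\,\frac1T\sum_{t=1}^T\frac{|\widehat S_t\triangle S(a_t)|}{2K},\qquad \mathcal R^\star=\inf_{\widehat S}\ \sup_{L\text{ admissible},\,g}\mathrm{Risk}(\widehat S;L,g).$$
The expectation is over both the task vectors and the comparisons.

## 3 Recovery without a Margin: Refinement and Pool-Wise Optimality

### 3.1 Global initialization and common refinement maps

Choose $\lambda_0\in(0,1/(2r)]$, depending only on $r$ and $B$, so that $\mathbb E\,a_ta_t^\top\succeq2\lambda_0I$ for every allowed $g$. Let $\mathcal F$ be the set of pairs $(A,L)$ such that $A$ has rows in $Q$, $A^\top A\succeq\lambda_0TI$, and $L$ satisfies (1). Let $\psi$ equal $\sigma-1/2$ on $[-2B\sqrt r,2B\sqrt r]$, continued by its tangent lines outside. Then $\psi'\in[c,1/4]$ and $\psi'$ is Lipschitz.

**Algorithm 1 (Recovery by common refinement maps).**

1. Split the data into halves $\mathcal D_1,\mathcal D_2$. On $\mathcal D_1$, compute a Le Cam–Birgé estimator $(\widehat A,\widehat L)\in\mathcal F$ (Fact 1 in Appendix S.1).
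2. On $\mathcal D_2$, compute
$$Z_m=\frac1{|\mathcal D_2|}\sum_i\frac{(\mathbf 1\{m_i=m\}-\mathbf 1\{m_i'=m\})(Y_i-\frac12)}{TNp_i}\,\widehat a_{t_i},$$
$$Z_t'=\frac1{|\mathcal D_2|}\sum_i\frac{\mathbf 1\{t_i=t\}(Y_i-\frac12)}{N^2p_i}\,(\widehat\ell_{m_i}-\widehat\ell_{m_i'}).$$
3. Set $\widetilde\ell_m=\widehat G^{-1}(Z_m)$ and $\widetilde a_t=\widehat F^{-1}(Z_t')$, where
$$\widehat G(\ell)=\frac1{TN}\sum_{t,m}\widehat a_t\,\psi(\langle\widehat a_t,\ell-\widehat\ell_{m}\rangle),\qquad \widehat F(a)=\frac1{N^2}\sum_{m<m'}(\widehat\ell_m-\widehat\ell_{m'})\,\psi(\langle a,\widehat\ell_m-\widehat\ell_{m'}\rangle).$$
4. Let $\widehat S_t$ contain the $K$ models with the largest $\langle\widetilde a_t,\widetilde\ell_m\rangle$.

Step 3 amounts to solving strongly convex problems in dimension $r$. The pilot is chosen to avoid logarithms, and we make no computational claim for it.

### 3.2 Refinement intuition and guarantee

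The pilot biases each $\widetilde\ell_m$ by up to order $\varepsilon$, which may far exceed the distance between two models. However, all models pass through the same map $\widehat G^{-1}$. The bias is therefore a single function of $\ell_m$, with Lipschitz constant of order $\varepsilon$. The error of an estimated gap is then of order $\varepsilon\|\ell_m-\ell_{m'}\|$, as it would be if only the task vector were uncertain.

To measure the effect of that uncertainty, put $d(a,b)=|S(a)\setminus S(b)|=\frac12|S(a)\triangle S(b)|$ and define
$$\omega_L(\delta)=\frac1K\,\max_{j\le r}\ \sup_{0<u\le\delta}\ \int_{Q\cap(Q-ue_j)}d(a,a+ue_j)\,da .$$

**Theorem 3.1 (Pool-wise optimality).** *Under the assumptions of Section 2, let $L$ be any admissible pool.*

*(a) For every allowed $g$, Algorithm 1 has risk at most $C\,\omega_L(\varepsilon)$.*

*(b) If $g$ is uniform on $Q$, every procedure has risk at least $c\,\omega_L(\varepsilon)$, even if it is given $L$ and $g$.*

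Thus, for uniform tasks, $\omega_L(\varepsilon)$ describes the difficulty of a pool from both sides. Not knowing the pool costs only a constant factor.

## 4 Worst-Case Pools and Halving Lines

Consider $2q$ points in the plane with no three collinear. A *halving line* passes through two of them and has $q-1$ points on each side. Let $h(q)$ be the largest possible number of halving lines, and put $H(q)=h(q)/q$.

**Theorem 4.1 (Minimax Hamming risk).** *Under the assumptions of Section 2,*
$$\mathcal R^\star\le C\,\frac NK\,H(K)\sqrt{\frac Tn}.$$
*There is $\tau_K\in(0,1]$, depending only on $K$, such that if $x\le\tau_K$ and $T\ge CN^{10}/\tau_K^2$, then*
$$\mathcal R^\star\ge c\,\frac NK\,H(K)\sqrt{\frac Tn}.$$

For exact recovery, let $n^\star$ be the least positive integer $n$ at which some procedure satisfies $\Pr\{\widehat S_t=S(a_t)\text{ for all }t\}\ge1/2$ for all admissible $L$ and all allowed $g$.

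**Corollary 4.2 (Exact recovery on every task).** *In the model of Section 2, for $T\ge T_0(N,r,B)$,*
$$c\,T^3N^2H(K)^2\le n^\star\le C\,T^3N^2H(K)^2 .$$

For fixed $K$, these orders are $N\sqrt{T/n}$ and $T^3N^2$. For $K=N/2$, the corollary reads $n^\star\asymp T^3h(N/2)^2$. Determining how this sample complexity grows with the number of models is therefore equivalent to determining the order of $h$. The planar function appears in every rank because the scores are affine functions along any line in task space.

## 5 Rates Free of the Pool Size

The upper bound in Theorem 4.1 grows with $K$ even when $N/K$ is fixed, and $\tau_K$ is not explicit. The next theorem addresses both points.

**Theorem 5.1 (Uniform rates).** *Under the assumptions of Section 2,*
$$\mathcal R^\star\le C\min\big\{x^{3/4},\ x\,H(K\wedge\lceil x^{-2}\rceil)\big\}.$$
*If also $x\le1$ and $T\ge CN^{12}$, then*
$$\mathcal R^\star\ge c\,x\exp\Big\{c\sqrt{\log(K\wedge x^{-1})}\Big\}.$$

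In particular, let $K=N/2$, let $k=n/T$ satisfy $4\le k\le K^2$, and let $T\ge CN^{12}$. Then
$$c\,k^{-1/2}e^{c\sqrt{\log k}}\ \le\ \mathcal R^\star\ \le\ C\,k^{-3/8}.$$
These two bounds do not match. By the second term in the minimum, a bound $h(q)\le q^{1+o(1)}$ would give $\mathcal R^\star=k^{-1/2+o(1)}$. We have not optimized the powers of $N$ in the conditions on $T$.

**Comparison with the boundary profile.** Let $N=2K$ be a multiple of $4r$. Take a pool symmetric under $\ell\mapsto-\ell$, with half the models spread evenly near $\pm e_1,\dots,\pm e_r$ and half within distance $\varepsilon/\sqrt r$ of the origin. If $n=\lceil T^{3/2}\rceil$ and $T$ is large in terms of $N$, then $N\rho\ll\varepsilon$, so the pool can be chosen admissible.

By symmetry, the cutoff of every task is zero. Half the scores lie in $[-\varepsilon,\varepsilon]$, so the profile of LSS is at least $1/2$ on every task, at every radius of at least $\varepsilon$. Algorithm 1 nevertheless has risk $O(T^{-3/16})$.

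---

# Supplementary Material

The table shows where each result is proved. No theorem of LSS is used.

| Main-text result | Content | Proof |
|---|---|---|
| Theorem 3.1(a) | risk of Algorithm 1 | S.2.1–S.2.2 |
| Theorem 3.1(b) | lower bound for every pool | S.2.3 |
| Theorems 4.1 and 5.1 | upper bounds | S.3 |
| Theorems 4.1 and 5.1 | lower bounds | S.4 |
| Corollary 4.2 | exact recovery | S.5 |

## S.1 Cited facts and the good event

**Fact 1** (Le Cam, 1973; Birgé, 1983). Let $\mathcal P$ be a set of distributions and $D\ge1$. Suppose that, for all $u>0$ and $y\ge2$, a Hellinger ball in $\mathcal P$ of radius $yu$ contains at most $y^D$ points at mutual distance at least $u$. Then some $\mathcal P$-valued estimator based on $n$ i.i.d. observations has expected squared Hellinger error $O(D/n)$, uniformly over $\mathcal P$.

**Fact 2** (Candès and Plan, 2011, Lemma 3.1). For $0<u\le1$, the $T\times N$ matrices of rank at most $s$ and unit Frobenius norm have a $u$-net of size at most $(9/u)^{(T+N+1)s}$.

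**Fact 3** (shallow cuttings; Matoušek, 1992). Given $N$ nonvertical lines and $1\le u\le N$, the points with at most $K$ lines strictly above them can be covered by $O((N/u)(1+K/u))$ closed, possibly unbounded triangles. The interior of each triangle meets at most $u$ lines.

**Fact 4** (crossing lemma; Ajtai et al., 1982; Leighton, 1983; constants as in Aigner and Ziegler, 2018). A straight-line drawing of a simple graph on $N$ points in general position, with $e\ge4N$ edges, has at least $e^3/(64N^2)$ crossing pairs of edges.

**The good event.** For a unit vector $v$, the density bound gives $\Pr\{|\langle a_t,v\rangle|\le s\}\le2sB(2\sqrt r)^{r-1}$. Hence the constant $\lambda_0$ of Section 3.1 exists. By Hoeffding's inequality applied entrywise, the event $\mathcal E=\{A^\top A\succeq\lambda_0TI\}$ satisfies
$$\Pr(\mathcal E^c)\le Ce^{-cT}\le C/n\le C\varepsilon. \tag{S1}$$

**Lemma S.1 (Properties of the modulus).** *For an admissible pool:*

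1. *$\omega_L(y\delta)\le\lceil y\rceil\,\omega_L(\delta)$ for $y\ge1$.*
2. *$\int_Qd(a,a\pm\delta e_j)\,da\le CK\omega_L(\delta)$ for $0<\delta\le2r$.*
3. *$\omega_L(\varepsilon)\ge c\varepsilon$.*

*Proof.* Part 1 follows by subdividing a step and using the triangle inequality for $d$. In part 2, both points lie in $(2r+1)Q$. Rescale this cube to $Q$, which leaves $S$ unchanged.

For part 3, let $a,b$ be independent and uniform on $Q$. Almost surely $S(b)$ and $S(-b)$ are disjoint, because $2K\le N$. So $d(a,b)+d(a,-b)\ge K$, and by symmetry $\mathbb E\,d(a,b)\ge K/2$. Changing one coordinate at a time gives $\mathbb E\,d(a,b)\le rK\omega_L(2)$. Now apply part 1. ∎

## S.2 Proof of Theorem 3.1: relative gap accuracy and pool-wise optimality

### S.2.1 Relative gap accuracy

**Lemma S.2.** *There are random variables $\delta_t\in[0,r]$ with the following properties on $\mathcal E$. First, $\mathbb E[\delta_t^2\mid A]\le C\varepsilon^2$. Second, all $m\in S(a_t)\setminus\widehat S_t$ and $m'\in\widehat S_t\setminus S(a_t)$ satisfy*
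$$\langle a_t,\ell_m-\ell_{m'}\rangle\le\delta_t\|\ell_m-\ell_{m'}\|_\infty .$$

*Proof.* Condition on $A$ and assume $\mathcal E$, so that $(A,L)\in\mathcal F$.

**Step 1: the pilot.** A centered vector $z\in\mathbb R^N$ satisfies $\sum_{m<m'}(z_m-z_{m'})^2=N\|z\|_2^2$. Logits are bounded on $\mathcal F$ and the design is near-uniform. The Hellinger distance between two laws of one observation is therefore comparable to $\|\Theta-\Theta'\|_F/\sqrt{TN}$.

Differences have rank at most $2r$. By Fact 2 and a grid for the radius, Fact 1 applies with $D=C(T+N)\le CT$. Thus, with $\widehat\Theta=\widehat A\widehat L^\top$,
$$\eta:=\|\widehat\Theta-\Theta\|_F/\sqrt{TN}\qquad\text{satisfies}\qquad\mathbb E[\eta^2\mid A]\le C\varepsilon^2 .$$

**Step 2: noise.** Let $\mathbb E_2$ denote expectation given $A$ and $\mathcal D_1$. Put
$$\zeta=\max_m\|Z_m-\mathbb E_2Z_m\|_2,\qquad \xi_t=\|Z_t'-\mathbb E_2Z_t'\|_2 .$$
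A summand of $Z_t'$ has norm at most $CT$ and is nonzero with probability at most $C/T$. Hence $\mathbb E_2\xi_t^2\le C\varepsilon^2$.

A summand of $Z_m$ has norm at most $CN$ and is nonzero with probability at most $C/N$. Bernstein's inequality and a union bound give
$$\mathbb E_2\zeta^2\le C\Big\{\frac{N\log N}n+\Big(\frac{N\log N}n\Big)^2\Big\}\le C\rho^2\varepsilon^2,$$
since $N\log N/n=\rho^2\varepsilon^2\le4B^2$. Consequently $\kappa_t:=\eta+\zeta/\rho+\xi_t$ satisfies $\mathbb E[\kappa_t^2\mid A]\le C\varepsilon^2$.

**Step 3: aligning the factors.** In Steps 3–5 assume $\eta\le\eta_0$, for a small constant $\eta_0\le1$. Let $W=L^\top\widehat L(\widehat L^\top\widehat L)^{-1}$, so that $\|W\|_{\rm op}\le B^2$. The matrix
$$\widehat A-AW=(\widehat\Theta-\Theta)\widehat L(\widehat L^\top\widehat L)^{-1}$$
has Frobenius norm at most $B\eta\sqrt T$. So $\sigma_{\min}(AW)\ge\frac12\sqrt{\lambda_0T}$, and hence $\|W^{-1}\|_{\rm op}\le C$.

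Put $a_t^\circ=W^\top a_t$ and $\ell_m^\circ=W^{-1}\ell_m$. These vectors are bounded and give the same scores. From the identity
$$AW(\widehat L-LW^{-\top})^\top=(AW-\widehat A)\widehat L^\top+\widehat\Theta-\Theta$$
we obtain
$$\frac1T\sum_t\|\widehat a_t-a_t^\circ\|_2^2+\frac1N\sum_m\|\widehat\ell_m-\ell_m^\circ\|_2^2\le C\eta^2. \tag{S2}$$

**Step 4: model refinement.** Both $\widehat G$ and $\widehat F$ are gradients. Their Jacobians lie between $cI$ and $CI$ everywhere, because $\psi'\in[c,1/4]$ and $(\widehat A,\widehat L)\in\mathcal F$. They are therefore $C^1$ bijections of $\mathbb R^r$ with $C$-Lipschitz inverses. The Jacobian $D\widehat G$ is also $C$-Lipschitz.

Define
$$G(\ell)=\frac1{TN}\sum_{t,m'}\widehat a_t\,\psi(\langle a_t^\circ,\ell-\ell_{m'}^\circ\rangle).$$
Then $\mathbb E_2Z_m=G(\ell_m^\circ)$ for every $m$. The unobserved term $m'=m$ causes no discrepancy, because $\psi(0)=0$.

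Fix a ball of constant radius containing all $\ell_m^\circ$. On this ball, (S2) gives $\|G-\widehat G\|+\|DG-D\widehat G\|\le C\eta$. So $\Phi=\widehat G^{-1}\circ G$ satisfies $\|\Phi(\ell)-\ell\|_2\le C\eta$, and
$$D\Phi(\ell)-I=D\widehat G(\Phi(\ell))^{-1}\{DG(\ell)-D\widehat G(\Phi(\ell))\}$$
has norm at most $C\eta$. Moreover $\|\widetilde\ell_m-\Phi(\ell_m^\circ)\|_2\le C\zeta$. Using the separation $\rho$, we conclude that
$$\|(\widetilde\ell_m-\widetilde\ell_{m'})-(\ell_m^\circ-\ell_{m'}^\circ)\|_2\le C(\eta+\zeta/\rho)\,\|\ell_m-\ell_{m'}\|_\infty. \tag{S3}$$

**Step 5: task refinement.** We have
$$\mathbb E_2Z_t'=N^{-2}\sum_{m<m'}(\widehat\ell_m-\widehat\ell_{m'})\,\psi(\langle a_t^\circ,\ell_m^\circ-\ell_{m'}^\circ\rangle).$$
By (S2), this is within $C\eta$ of $\widehat F(a_t^\circ)$. Hence
$$\|\widetilde a_t-a_t^\circ\|_2\le C(\eta+\xi_t). \tag{S4}$$

**Step 6: assembly.** If $\kappa_t\le\eta_0$, then (S3) and (S4) give, for all pairs,
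$$|\langle\widetilde a_t,\widetilde\ell_m-\widetilde\ell_{m'}\rangle-\langle a_t,\ell_m-\ell_{m'}\rangle|\le C_1\kappa_t\|\ell_m-\ell_{m'}\|_\infty .$$
For the pairs in the lemma, the estimated gap is nonpositive. Also $\langle a_t,v\rangle\le r\|v\|_\infty$ for every $v$. Enlarge $C_1$ to at least $r/\eta_0$ and set $\delta_t=\min\{C_1\kappa_t,r\}$. This choice covers the case $\kappa_t>\eta_0$ as well. ∎

### S.2.2 From inverted pairs to Hamming error

The estimated order need not be the true order at any nearby task vector. The next lemma shows that $2r$ nearby vectors nevertheless control the error.

**Lemma S.3.** *Let $\widehat S$ be a $K$-set. Suppose $\langle a,\ell_m-\ell_{m'}\rangle<\delta\|\ell_m-\ell_{m'}\|_\infty$ for all $m\in S(a)\setminus\widehat S$ and $m'\in\widehat S\setminus S(a)$. Then*
$$|S(a)\setminus\widehat S|\le2\sum_{j\le r}\sum_\pm d(a,a\pm\delta e_j).$$

*Proof.* Let $w=|S(a)\setminus\widehat S|$, so there are $w^2$ such pairs. For each pair, some $b\in\{a\pm\delta e_j\}$ has $\langle b,\ell_m-\ell_{m'}\rangle<0$. Then $m\in S(a)\setminus S(b)$ or $m'\in S(b)\setminus S(a)$. A given $b$ thus accounts for at most $2w\,d(a,b)$ pairs. Sum over $b$. ∎

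*Proof of Theorem 3.1(a).* Let $i_t$ be the least integer $i\ge0$ with $\delta_t<2^i\varepsilon$. Then $2^{i_t}\varepsilon\le2r$. On $\mathcal E$, Markov's inequality gives $\Pr(i_t=i\mid A)\le C4^{-i}$.

For fixed $\delta$, the bound in Lemma S.3 depends only on $a_t$. Condition on $A$, and then use $g\le B$ and Lemma S.1:
$$\mathbb E\,\mathbf 1_{\mathcal E}\,|S(a_t)\setminus\widehat S_t|\le CK\sum_{i\ge0}4^{-i}\omega_L(2^i\varepsilon)\le CK\omega_L(\varepsilon).$$
By (S1) and Lemma S.1(3), the event $\mathcal E^c$ also contributes at most $CK\omega_L(\varepsilon)$. ∎

### S.2.3 The lower bound

*Proof of Theorem 3.1(b).* Condition on the sampled tasks and pairs. At least $T/2$ tasks receive at most $2n/T$ comparisons. Fix such a task $t$. Since $L$ is fixed, the responses on other tasks are independent of $a_t$ and of the responses on $t$.

Let $u\le\varepsilon/(4B)$ and $b=a+ue_j$. Replacing $a_t=a$ by $a_t=b$ changes each logit by at most $\varepsilon/2$. A logit change $\Delta$ has Kullback–Leibler cost at most $\Delta^2/8$. The total divergence is thus at most $1/16$, and the total variation distance is below $1/2$. The triangle inequality gives
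$$\mathbb E_a|\widehat S_t\triangle S(a)|+\mathbb E_b|\widehat S_t\triangle S(b)|\ge d(a,b).$$
Integrating over $a\in Q\cap(Q-ue_j)$ yields
$$\mathbb E|\widehat S_t\triangle S(a_t)|\ge2^{-r-1}\int_{Q\cap(Q-ue_j)}d(a,a+ue_j)\,da .$$
Optimize over $j$ and $u$, and average over tasks and designs. The risk is at least $c\,\omega_L(\varepsilon/(4B))$, which is at least $c\,\omega_L(\varepsilon)$ by Lemma S.1(1). ∎

The same argument for the zero–one loss shows that, conditionally on the design, each of these tasks satisfies
$$\Pr\{\widehat S_t\ne S(a_t)\}\ge2^{-r-2}\int_{Q\cap(Q-ue_j)}\mathbf 1\{S(a)\ne S(a+ue_j)\}\,da. \tag{S5}$$

## S.3 Proof of the upper bounds in Theorems 4.1 and 5.1

### S.3.1 Top sets along a line

Consider $N$ lines $f_m(s)=\alpha_m+\beta_ms$. Let $s_0<\dots<s_M$ be times at each of which the $N$ values are distinct. Let $S_i$ be the top-$K$ set at $s_i$, and put $w_i=|S_{i-1}\setminus S_i|$.

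A small perturbation preserves every $S_i$ and makes the lines *generic*, meaning that slopes are distinct and different pairs cross at different times. The top set of generic lines changes by single *exchanges*. Identify $f_m$ with the point $(\beta_m,\alpha_m)$. Exchanges of the top-$q$ set of $2q$ generic lines are then exactly the halving lines of these points.

Two consequences will be used. First, $h(q)\ge q$, because the top-$q$ sets at $s=\pm\infty$ are disjoint. Second, a family of at most $q$ generic lines has at most $h(q)$ exchanges at any one level. To see this, add lines passing above or below all its crossings until that level is the middle level of $2q$ lines.

**Lemma S.4 (Reduction to halving lines).** *If $K/8\le q\le K\le N$, the top-$K$ set of $N$ generic lines has at most $CNH(q)$ exchanges. In particular $H(K)\le CH(q)$.*

*Proof.* Apply Fact 3 with $u=\max(1,q/2)$. All exchanges lie in $O(N/q)$ triangles. At most $u+9$ lines meet a closed triangle, allowing for its sides and corners. Each other line passes entirely above or below it.

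The exchanges in a triangle therefore belong to one level of the lines that meet it. There are at most $h(q)$ of them if $q\ge18$, and at most $\binom{18}2$ otherwise. Summing proves the first claim, and $N=2K$ gives the second. ∎

**Lemma S.5 (Subsampling).** *For every integer $1\le q\le K$, $\ \sum_iw_i\le CNH(q)+MK/\sqrt q$.*

*Proof.* Keep each line independently with probability $p=q/K$, and call the sample $R$. Let $S_i'$ be the top-$q$ set of $R$ at $s_i$, or all of $R$ if $|R|<q$. The sets $S_i'$ and $S_i\cap R$ are nested, so
$$\mathbb E|S_i'\triangle(S_i\cap R)|\le\mathbb E\big||S_i\cap R|-q\big|\le\sqrt q .$$
Lemma S.4 gives $\sum_i|S_{i-1}'\triangle S_i'|\le C|R|H(q)$. Taking expectations in the triangle inequality, we get $2p\sum_iw_i\le CpNH(q)+2M\sqrt q$. ∎

### S.3.2 Counting large jumps

The case $w=1$ of the next lemma is Dey's theorem. We extend his argument by using random matchings.

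**Lemma S.6 (Large jumps).** *For every integer $1\le w\le K$,*
$$\#\{i:w_i\ge w\}\le12\,NK^{1/3}w^{-4/3}.$$
*Consequently $\sum_iw_i\le CM^{1/4}N^{3/4}K^{1/4}$.*

*Proof.* Put $O_i=S_{i-1}\setminus S_i$ and $I_i=S_i\setminus S_{i-1}$. A line of $O_i$ and a line of $I_i$ cross during $(s_{i-1},s_i)$, and the latter has the larger slope.

**Step 1: chains.** Fix arbitrary bijections $\pi_i:O_i\to I_i$. Place $K$ tokens on the lines of $S_0$. During step $i$, move the token on $m\in O_i$ to $\pi_i(m)$ when these two lines cross. Different tokens occupy a given line during disjoint closed time intervals.

Token $j$ traces a convex function $F_j$, the maximum of the lines it visits. In the $(\beta,\alpha)$ plane it traces a concave polygonal path. The edge used at time $s$ has slope $-s$.

**Step 2: the paths have at most $2NK$ crossing pairs of edges.** A path does not cross itself. Suppose an edge of token $j$, used at time $s$, crosses an edge of token $j'$, used at time $s'$. The crossing point represents an affine function $f$ that is a strict convex combination of the endpoints of either edge. Hence
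$$F_j(s)=f(s)<F_{j'}(s),\qquad F_{j'}(s')=f(s')<F_j(s').$$
So $F_j-F_{j'}$ has a zero strictly between $s$ and $s'$.

Two crossings of the same two paths give different zeros. Indeed, let the chord joining the crossings have slope $-s^*$. By concavity, both times at the left crossing are at most $s^*$, and both times at the right crossing are at least $s^*$.

It remains to count zeros. At a zero $s$ of $F_j-F_{j'}$, choose a line $m$ occupied by $j$. Then $F_{j'}(s)=f_m(s)$, although $j'$ does not occupy $m$ at time $s$. The convex function $F_{j'}-f_m$ either has at most two zeros or vanishes exactly while $j'$ occupies $m$. Each pair $(m,j')$ therefore accounts for at most two times $s$, and $(m,s)$ determines $j$. The total is at most $2NK$.

**Step 3: random matchings.** Suppose $\mu$ steps have $w_i\ge w$. For each of them, choose $w$-subsets $O_i'\subseteq O_i$ and $I_i'\subseteq I_i$, and draw all $w^2$ segments between the corresponding points. Two lines cross only once, so this is a simple graph with $\mu w^2$ edges.

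Choose the $\pi_i$ independently, each restricting to a uniform bijection $O_i'\to I_i'$. Two segments from different steps are both used with probability $w^{-2}$. By Step 2, at most $2NKw^2$ such pairs cross. At most $\mu w^4$ crossing pairs have both segments in the same step. Fact 4 now gives
$$\mu w^2<4N\qquad\text{or}\qquad\frac{\mu^3w^6}{64N^2}\le2NKw^2+\mu w^4 .$$
Hence $\mu\le\max\{4N/w^2,\ 7NK^{1/3}w^{-4/3},\ 12N/w\}$. Since $w\le K$, the first claim follows. For the second,
$$\sum_iw_i\le\int_0^\infty\min\{M,12NK^{1/3}w^{-4/3}\}\,dw=4M^{1/4}(12NK^{1/3})^{3/4}.\qquad∎$$

### S.3.3 Final assembly

Fix $j$ and $u\le\varepsilon$, and fix all coordinates of $a$ except the $j$th. The scores are affine in the remaining coordinate. Split its range into grids $o+u\mathbb Z$, with $o\in[0,u)$.

Each grid has $M\le2/u$ steps in $[-1,1]$. Almost every grid is free of ties, because the $\ell_m$ are distinct. The integral defining $\omega_L$ is therefore at most $2^{r-1}u$ times the largest possible value of $\sum_iw_i$. Lemmas S.4–S.6 give, for each $q\le K$,
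$$\omega_L(\varepsilon)\le C\min\big\{xH(K),\ xH(q)+q^{-1/2},\ x^{3/4}\big\}.$$
If $q=\lceil x^{-2}\rceil\le K$, then $q^{-1/2}\le x\le xH(q)$. Theorem 3.1(a) now yields both upper bounds, and Algorithm 1 attains them. ∎

## S.4 Proof of the lower bounds in Theorems 4.1 and 5.1

For $0<\tau\le1$, a *$(q,M,\tau)$-pattern* consists of $2q$ affine functions with coefficients in $[-1,1]$ and times $-1\le s_0<\dots<s_M\le1$, subject to two conditions:

- At each $s_i$, the $q$th largest value exceeds the $(q+1)$st by at least $\tau$.
- The top-$q$ sets at consecutive times differ.

Put $K_0=\min\{K,\lfloor N/8\rfloor\}$, so that $K/8\le K_0\le K$.

### S.4.1 From a pattern to an admissible pool

We repeat the pattern along a parabola, as in standard $k$-set constructions. Extra models make the pool well conditioned.

**Lemma S.7.** *Suppose a $(q,M,\tau)$-pattern exists with $q\le K_0$, and $T\ge CN^{10}/\tau^2$. Then some admissible pool satisfies*
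$$\int_{Q\cap(Q-ue_2)}d(a,a+ue_2)\,da\ge\frac{uNM}{64q}\qquad\text{for all }0<u\le\frac{\tau K}{32N}.$$
*If $q=K_0$, the same bound holds with $\mathbf 1\{S(a)\ne S(a+ue_2)\}$ in place of $d$.*

*Proof.* Set
$$w=\lfloor K_0/q\rfloor,\qquad J=\lfloor N/(8K_0)\rfloor,\qquad z_j=\frac{2j-1}{2J},\qquad\theta=\frac1{100J^3},\qquad\nu=\frac{\theta\tau}{8r}.$$
Then $1\le J\le N/K$ and $Jw\ge N/(32q)$.

**Step 1: the pool.** There are three kinds of models.

- *Core models.* For each $j\le J$ and each pattern function $f$, take $w$ models at $(\alpha,\beta,0,\dots,0)$, where $\alpha+\beta z=z^2-(z-z_j)^2+\theta f(8J(z-z_j))$. These form group $j$. There are $2qwJ\le N/4$ core models in all.
- *Strong models.* Place $K-qw$ models at $2e_1$.
- *Weak models.* Spread the remaining models, at least $N/4$ of them, as evenly as possible over the $2r$ points $-3e_1\pm e_i$, $i\le r$.

Move the first coordinates, each by at most $\nu$, to distinct multiples of $\nu/N$. Finally subtract the mean vector, which changes no ranking.

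**Step 2: admissibility.** Before centering, all norms are at most $4+\nu$. Afterwards they are at most $9\le B$.

Each weak site holds at least $N/(16r)$ models. So before the move, the variance in every unit direction is at least $1/(8r)$. The move changes standard deviations by at most $\nu$, leaving variance at least $1/(32r)\ge B^{-2}$. The separation is at least $\nu/N\ge\tau/(800rN^4)\ge\rho$.

**Step 3: top sets.** We use the uncentered vectors. Fix $a_1\in[\frac12,1]$ and $a_3,\dots,a_r\in[-\frac12,\frac12]$, a region of volume $1/2$. Write $a_2=a_1z$ with $z\in[0,1]$, and divide all scores by $a_1$. Core scores lie in $[-1.1,1.1]$. Strong scores exceed $1.9$, and weak scores are below $-1.9$.

Let $z=z_j+s/(8J)$, where $|s-s_i|\le\tau/4$. Then $|z-z_j|\le1/(4J)$, so the parabola term of group $j$ exceeds that of every other group by at least $1/(2J^2)$. The remaining terms of a core score total at most $9J\theta+\nu\le1/(10J^2)$ in absolute value. Hence group $j$ lies above all other groups.

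Within group $j$, the top $q$ functions at $s_i$ still lead the others by at least $\theta\tau/2>2\nu$. So $S(a)$ consists of the strong models and the $w$ copies of each of these $q$ functions.

**Step 4: integration.** Each group thus gives $M+1$ ordered closed intervals of $a_2$ on which $S(a)$ is constant. Each has length at least $\tau/(32J)\ge u$. Consecutive intervals have top sets at distance $d\ge w$, and different groups use disjoint ranges of $a_2$.

Every grid $o+u\mathbb Z$ meets all these intervals. Along the grid, the distances $d$ therefore sum to at least $JMw$, and at least $JM$ steps change the set. Integrate over $o\in[0,u)$ and the other coordinates. The last claim follows because $w=1$ when $q=K_0$. ∎

If $x\le\tau$, then $u=\varepsilon/(4B)$ is allowed in Lemma S.7. Together with Theorem 3.1(b), this shows that any $(q,M,\tau)$-pattern gives
$$\mathcal R^\star\ge c\,x\,M/q\qquad\text{whenever }q\le K_0,\ \ x\le\tau,\ \ T\ge CN^{10}/\tau^2. \tag{S6}$$

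*Proof of the lower bound in Theorem 4.1.* For each $q\le K$, take $2q$ generic lines with $h(q)$ exchanges. Choose times separating the exchanges and rescale both axes. This gives a $(q,h(q),\tau)$-pattern for some $\tau>0$. Let $\tau_K$ be the least of these $K$ values of $\tau$. Apply (S6) with $q=K_0$, and use $H(K_0)\ge cH(K)$ from Lemma S.4. ∎

### S.4.2 An explicit pattern

The following is a variant of the Tóth–Nivasch recursion. We prove it directly in the form required by (S6).

**Lemma S.8.** *For each integer $j\ge0$ there is a $(q,M,\tau)$-pattern with*
$$q\le e^{6j^2},\qquad \tau\ge e^{-6j^2},\qquad M\ge(3/2)^jq .$$

*Proof.* **Step 1: invariants.** A stage has $2q$ lines, each *bold* or *plain*, and parameters $\gamma\in\mathbb N$, $y\in(0,1]$ and $\Lambda\ge1$. It also has a set of marked pairs $P=(b_P,p_P)$, each consisting of a bold and a plain line with different slopes. Put $D_P=p_P-b_P$, and call $I_P=\{s:|D_P(s)|\le y\}$ the window of $P$. We maintain three properties.

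- (I1) Each bold line is in exactly $\gamma$ marked pairs, and all windows lie in $[-1,1]$.
- (I2) On $I_P$, every line $f\notin P$ has $|f-b_P|\ge2y$. Exactly $q-1$ of these lines are above $b_P$.
- (I3) On $I_P$, $\ |D_{P'}|\le\Lambda|b_{P'}-b_P|$ for every marked $P'$ with $b_{P'}\ne b_P$.

Stage $0$ has the bold line $0$, the plain line $s$, one marked pair, and $q=\gamma=y=\Lambda=1$.

**Step 2: the recursion.** Let $\lambda=1/(2\Lambda)$ and $u=\lambda y/(12\gamma)$. Replace each plain line $p$ by the plain copies $p+(1-\lambda)ui$, for $1\le i\le4\gamma$. Replace each bold line $b$ by the plain copies $b+\lambda ui$, for $1\le i\le3\gamma$.

For a marked pair $P$, let $o_P\in[0,\gamma-1]$ count the pairs $P'\ne P$ that have $b_{P'}=b_P$ and have $p_{P'}$ above $b_P$ on $I_P$. Put $k_P=3\gamma+1+o_P$ and add the bold line
$$\varphi_P=b_P+\lambda D_P+\lambda(1-\lambda)u\,(k_P+\tfrac12).$$
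Regard $\varphi_P$ as a child of $b_P$, and each copy as a child of its original. Every old line then has $4\gamma$ children. The new parameters are
$$q'=4\gamma q,\qquad\gamma'=6\gamma,\qquad\Lambda'=5\Lambda,\qquad y'=\frac{\lambda u}8=\frac{y}{384\Lambda^2\gamma}.$$
For a new line $f$, let $f^\circ$ be $f$ without its term proportional to $u$. Then $0\le f-f^\circ\le4\gamma u$.

**Step 3: local crossings.** Fix $P$ and use the coordinate $v=D_P(s)/u+(1-\lambda)(k_P+\frac12)$. The $i$th copies of $b_P$ and $p_P$ exceed $\varphi_P$ by
$$\lambda u\,(i-v)\qquad\text{and}\qquad(1-\lambda)u\,(v+i-k_P-\tfrac12),$$
respectively. So $\varphi_P$ meets exactly one of these copies at each $v_0\in\{1,\frac32,\dots,3\gamma+\frac12\}$. Mark these $6\gamma$ pairs.

Each new window lies in $|v-v_0|\le1/8$. There, every other copy of $b_P$ or $p_P$ is at distance at least $3\lambda u/8\ge2y'$ from $\varphi_P$. With $i=\lfloor v_0\rfloor$, the number of these other copies above $\varphi_P$ is
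$$(3\gamma-i)+(4\gamma-k_P+i)=4\gamma-1-o_P. \tag{S7}$$
On the new windows, $|D_P|\le5\gamma u\le y$ and $|\varphi_P-b_P|\le4\gamma u$. In particular they lie in $I_P$, which proves (I1).

**Step 4: the other lines.** Work on one of these windows. Let $f$ be a new line other than $\varphi_P$ and the copies of $b_P$ and $p_P$. There are three cases.

- If $f$ is a copy, then $|f^\circ-b_P|\ge2y$ by (I2).
- If $f=\varphi_{P'}$ with $b_{P'}\ne b_P$, then (I3) gives $\lambda|D_{P'}|\le\frac12|b_{P'}-b_P|$. So $f^\circ-b_P$ has the sign of $b_{P'}-b_P$, and $|f^\circ-b_P|\ge\max\{y,\lambda|D_{P'}|\}$.
- If $f=\varphi_{P'}$ with $b_{P'}=b_P$, then $f^\circ-b_P=\lambda D_{P'}$, and $|D_{P'}|\ge2y$ by (I2).

In every case $|f^\circ-b_P|\ge2\lambda y$. Passing from $f^\circ-b_P$ to $f-\varphi_P$ changes the value by at most $8\gamma u\le\lambda y$. The sign is therefore preserved, and
$$|f-\varphi_P|\ge\tfrac12|f^\circ-b_P|\ge\lambda y\ge2y'.$$
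Exactly $4\gamma(q-1)+o_P$ of these lines are above $\varphi_P$. Adding (S7) gives $q'-1$, which proves (I2).

For (I3), let $P'\ne P$. The last two cases give $|\varphi_{P'}-\varphi_P|\ge\max\{\lambda|D_{P'}|/2,\lambda y\}$. The two lines of a new pair containing $\varphi_{P'}$ differ by at most
$$|D_{P'}|+4\gamma u\le(2/\lambda+1)\,|\varphi_{P'}-\varphi_P|\le5\Lambda\,|\varphi_{P'}-\varphi_P| .$$

**Step 5: counting.** At stage $j$ we have $\gamma=6^j$ and $\Lambda=5^j$. Hence
$$q=4^j6^{j(j-1)/2}\le e^{6j^2},\qquad 1/y=384^j150^{j(j-1)/2}\le e^{6j^2}.$$
There are $(3/2)^jq$ marked pairs. Slopes stay in $[0,1]$. Intercepts also stay in $[0,1]$, since each stage takes convex combinations and adds at most $4\gamma u\le y/6$.

On $I_P$, the two lines of $P$ hold ranks $q$ and $q+1$, so different windows are disjoint. At the two endpoints of $I_P$, the gap between these ranks is $y$ and the top-$q$ sets differ. List all endpoints in order, and delete each one whose top set equals that of its predecessor. The result is a pattern with $\tau=y$ and $M\ge(3/2)^jq$. ∎

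*Proof of the lower bound in Theorem 5.1.* Let $U=K_0\wedge x^{-1}\ge1$ and $j=\lfloor\sqrt{(\log U)/6}\rfloor$. The pattern of Lemma S.8 has $q\le K_0$ and $\tau\ge1/U\ge\max\{x,1/N\}$. So (S6) applies when $T\ge CN^{12}$, and it gives $\mathcal R^\star\ge c\,x(3/2)^j$. Since $U\ge(K\wedge x^{-1})/8$, the claim follows. ∎

## S.5 Proof of Corollary 4.2: exact recovery

Put $n_0=T^3N^2H(K)^2$. Let $n$ be a fixed constant multiple of $n_0$, rounded to an integer. Once $T$ is large in terms of $N$, $r$ and $B$, we have $T\le n\le e^{\sqrt T}$, $x\le\tau_K$ and $T\ge CN^{10}/\tau_K^2$.

**Upper bound.** By Appendix S.3.3, the probability that Algorithm 1 errs on some task is at most
$$TK\cdot\mathrm{Risk}\le CTNH(K)\,\varepsilon=C\sqrt{n_0/n}.$$
This is at most $1/2$ when $n/n_0$ is a large constant.

**Lower bound.** Take $g$ uniform and the pool used for Theorem 4.1. Condition on the design. Apply (S5) and the last claim of Lemma S.7 with $u=\varepsilon/(4B)$. At least $T/2$ tasks then have Bayes error probability at least $cNH(K)\varepsilon$.

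Each task vector, together with its own responses, is independent of those of the other tasks. The posterior is therefore a product measure. So the best probability of recovering all sets is the product of the best task-wise probabilities, which is at most
$$\exp\{-cTNH(K)\varepsilon\}=\exp\{-c\sqrt{n_0/n}\}.$$
This is below $1/2$ when $n/n_0$ is a small constant. The same holds for every smaller $n$, because a procedure may discard observations. ∎
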